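# Near-Minimax Regret in Adversarial Multi-Armed Bandits with a Constant Number of Memory Words

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adversarial bandit problem with $K$ arms and horizon $T$ is studied under a memory of $O(\log T)$ bits, which holds only a constant number of arm indices and counters. For every fixed $\delta>0$, a hierarchical policy is developed that uses $O(\delta^{-13})$ words. With high probability, its weak regret is $O(T^{\delta}\sqrt{KT})$ and its shifting regret with hardness $V$ is $O(T^{\delta}\sqrt{VKT})$. Both bounds are within a factor $T^\delta$ of the minimax regret with unlimited memory. The memory is of optimal order whenever $T$ is polynomial in $K$.

## I. Introduction

Since the work of Thompson [1], the multi-armed bandit has been the standard model for learning from the outcomes of one's own actions. A player repeatedly selects one of $K$ arms and sees only the reward of that arm. In the adversarial setting, no statistical assumption is made on the rewards. Weak regret compares the player with the best fixed arm. Shifting regret compares it with the best arm sequence made of at most $V$ constant pieces.

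With unlimited memory, the minimax orders of these regrets are $\sqrt{KT}$ and $\sqrt{VKT}$, up to logarithmic factors [2]. The classical policies keep a statistic for every arm. Xu and Zhao [3] asked how regret depends on the available memory. Their policy HLMC arranges the arms in a tree of depth $D$, uses $\Theta(DK^{1/D})$ words, and has weak regret $\tilde O(DT^{1-1/(2D)}K^{1/(2D)})$. It needs at least order $\log K$ words, and its exponent of $T$ approaches one as the memory shrinks.

### A. Main Results

We show that a constant number of words brings the regret exponents arbitrarily close to their minimax values (Theorem 2). All policies below observe one arm per round.

| Policy | Words of memory | Weak regret |
|---|---|---|
| Xu and Zhao [3] | $\Theta(DK^{1/D})$ | $\tilde O(DT^{1-1/(2D)}K^{1/(2D)})$ |
| Braverman et al. [4] | $\mathrm{polylog}(KT)$ | $\tilde O(KT^{2/3})$ |
| Brukhim et al. [5] | $\mathrm{polylog}(KT)$ | $\tilde O(K^{1/3}T^{2/3})$ |
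| Xing et al. [6] | $\mathrm{polylog}(KT)$ | $\tilde O(\sqrt{KT})$ |
| This paper | $O(\delta^{-13})$ | $O(T^{\delta}\sqrt{KT})$ |

Relative to [6], the memory falls from polylogarithmic to a constant number of words. The guarantee also extends from expected weak regret to shifting regret with high probability. The price is a factor $T^\delta$ in place of a polylogarithmic one. For polynomial horizons the order of the memory cannot be improved, since regret below $T/2$ already requires $\log_2K-1$ bits (Proposition 1).

The main idea is a way to select a group in the tree without losing a constant fraction of the reward. While a group is played, a crude search tries to improve on it, and we record how much the search gains. If it gains little against the group containing the best arm, then selecting groups to minimize this gain works well. If it gains much, then reward beyond that of the best arm is available, and a small share of this surplus pays for the selection errors.

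### B. Related Work

Memory bounds for the full-information problem were introduced in [7]. Peng and Zhang [8] and Peng and Rubinstein [9] gave algorithms for it, the latter with regret $\tilde O(\sqrt{KT})$ in polylogarithmic space. The bandit policies in [4]–[6] build on this line. The closest result is that of Xing et al. [6].

For stochastic rewards, constant memory was known to suffice [10], and a single stored arm suffices for best-arm identification [11]. These methods rely on past samples predicting future rewards. Feige, Koren and Tennenholtz [12] treat an adversarial game in which the player can only keep or abandon one arm. In that game the regret improves on $T$ by only a polylogarithmic factor.

We borrow several ideas.

- The tree of arm groups with nested epochs is from [3].
- Improving a base policy in stages, and counting the times at which the best arm would be kept if it were drawn, are from [8], [9].
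- Separating measurement rounds from exploitation rounds is used in [4], [5]. Charging exploration to a reference learner is used in [6].
- The stability of averages at most time scales is due to [12], [13].
- Our loss routine gives the stored arm a budget, in the spirit of [11], and sets it with the geometric ranks of [14].

Apart from the regret bound of exponential weights and standard probabilistic inequalities, the proofs are self-contained.

## II. Problem Formulation

An oblivious adversary fixes rewards $r_t(i)\in[0,1]$ for $t\le T$ and $i\le K$. In round $t$ the player selects an arm $\pi_t$ and observes only $r_t(\pi_t)$. The shifting regret is
$$R(T,V)=\max_{(i_t)}\sum_{t=1}^T r_t(i_t)-\sum_{t=1}^T r_t(\pi_t),$$
where the maximum is over sequences with at most $V$ constant pieces. Weak regret is the case $V=1$. The player knows $K,T,V$. We assume $VK\le T$, since otherwise our bounds are trivial.

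Memory is the number of bits carried from one round to the next, and a word has $\lceil\log_2T\rceil$ bits. Fresh random numbers are available, but they are lost unless stored.

Fix $\delta\in(0,1/2]$ and put
$$q=\lceil16/\delta\rceil,\qquad d=q^2,\qquad \beta=d^{-2},$$
$$L=\log_2T,\qquad \epsilon=1/\lceil T^\beta\rceil,\qquad \lambda=\lceil L^{4/\beta}\rceil,\qquad \alpha=L^{-1/10}.$$
Throughout, $T$ is sufficiently large in terms of $\delta$. The constants hidden in counts of words and slots are absolute. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is $T^{-\omega(1)}$, uniformly over inputs. This property survives intersections of polynomially many events.

## III. Hierarchical Learning with Constant Memory

A *table* $x$ assigns an entry $x_s(i)\in[0,1]$ to each step $s$ and arm $i$, and is fixed in advance. A one-slot policy selects one arm per step, and observes and collects its entry. An $m$-slot policy selects one arm for each of $m$ slots, and each slot reads its own table. Tables have at most $T^2$ arms and steps. When needed, we pad them with zero steps or with copies of an arm.

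We often build a table from the outputs of other routines. This is legitimate when those outputs are unaffected by the policy reading the table. We then condition on the coins of those routines, including the coins of runs that are never executed.

### A. Three One-Slot Routines

**Lemma 1.** *There are one-slot policies LOSS, GAIN and FINE, each using $O(1)$ words and not requiring the number of steps, with the following guarantees. Let a table have $k$ arms and $n$ steps, and let $X$ be the total of any one arm. The expected total collected is*

*(a) at most $\lambda(X+k)$ for LOSS;*

*(b) at least $(X-k/\epsilon)/\lambda$ for GAIN;*

*(c) at least $(1-5\alpha)X-4n/\lambda^4-k/\epsilon$ for FINE.*

*Proof.* See Appendix B. ∎

### B. Selecting a Group

None of these guarantees gives a polynomially small average regret. The next lemma obtains one by combining them. In its application, an arm $c$ is a group, $z$ is its reward, and $g$ is the part of that reward gained by an accompanying search.

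Given tables $z,g$, we say that the slots receive *accurate reports* if each slot $p$ reads tables $z^p,g^p$ whose entries are multiples of $\epsilon^5$ and lie within $\epsilon$ of those of $z,g$.

**Lemma 2.** *Let $z,g$ have $k$ arms and $n=k/\epsilon^2$ steps. Suppose that unknown numbers $v_s\le1$ and an unknown arm $c^\ast$ satisfy*
$$v_s-z_s(c)\le\lambda g_s(c)\ \text{ for all }c,\qquad v_s\le z_s(c^\ast)-g_s(c^\ast).\tag{1}$$
*There is a policy with $m=O(1/\beta)$ slots and $O(m)$ words whose selections $c_s^p$ satisfy, for all accurate reports,*
$$\mathbb E\sum_s\max_p z_s(c^p_s)\ge\sum_s v_s-9\epsilon n.$$

*Proof.* Each slot will depend only on the slots before it. Write
$$G=\sum_s g_s(c^\ast),\qquad M_s^p=\max_{p'\le p}z_s^{p'}(c_s^{p'}),\qquad \Delta_p=\mathbb E\sum_s(v_s-\epsilon-M_s^p).$$

Slot 1 runs LOSS on $g^1$. Put $h_s=\min\{1,\lambda(g_s^1(c_s^1)+\epsilon)\}$. By (1), $v_s-\epsilon-M_s^1\le h_s$. Lemma 1(a) gives
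$$\Delta_1\le\bar h:=\mathbb E\sum_s h_s\le\lambda^2(G+2\epsilon n+k).$$

Cut the steps into blocks, closing a block as soon as its sum of $h_s$ reaches 1. There are at most $1+\sum_s h_s$ blocks, each with sum below 2. Each slot $p=2,\dots,m-1$ runs FINE with blocks as steps and with entries
$$\tfrac12\sum_{s\in\text{block}}\min\{h_s,\ (z_s^p(c)-M_s^{p-1})_+\}.$$
At $c^\ast$, each summand is at least $v_s-\epsilon-M_s^{p-1}$. At the selected arm, it is at most $M_s^p-M_s^{p-1}$. Lemma 1(c) therefore gives
$$\Delta_p\le5\alpha\Delta_{p-1}+8\bar h/\lambda^4+3k/\epsilon.$$
Choose $m=O(1/\beta)$ with $(5\alpha)^{m-2}\le\lambda^{-4}$. Then
$$\Delta_{m-1}\le\bar h/\lambda^3+4k/\epsilon\le G/\lambda+\epsilon n+5k/\epsilon.$$

Slot $m$ runs GAIN on $(z_s^m(c)-M_s^{m-1})_+$. By (1), the expected total of $c^\ast$ in this table is at least $\Delta_{m-1}+G$. The surplus $G$ now cancels the term $G/\lambda$:
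$$\Delta_m\le(1-1/\lambda)\Delta_{m-1}-G/\lambda+k/\epsilon\le\epsilon n+6k/\epsilon=7\epsilon n.$$
Since $\max_p z_s(c_s^p)\ge M_s^m-\epsilon$, the bound follows. The block sums are multiples of $\epsilon^5$, so each slot needs $O(1)$ words. ∎

Several slots can be simulated by single pulls.

**Lemma 3.** *Suppose each pull returns a reward and a signal in $[0,1]$, drawn independently across rounds from laws fixed in advance. Form $n$ batches of $b=\epsilon^{-7}$ rounds. Let $z_s(c)$ and $g_s(c)$ be the mean reward and signal of arm $c$, averaged over batch $s$.*

*Suppose a policy with a constant number $m$ of slots achieves $\mathbb E\sum_s\max_p z_s(c_s^p)\ge vn$ for all accurate reports. Then a policy with one pull per round and $O(m)$ additional words has expected average reward at least $v-2\epsilon$.*

*Proof.* See Appendix A. ∎

## IV. Memory Complexity and Regret Performance over Near-Linear Horizons

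We first obtain a polynomially small average regret after a number of steps nearly linear in the number of arms.

**Theorem 1.** *For $k\le T$, there is a one-slot policy using $O(d^3)$ words with the following property. On every table with $k$ arms and at most $T$ steps, w.o.p., its total on every interval $J$ is at least*
$$\max_i\sum_{s\in J}x_s(i)-14d\epsilon|J|-kT^{11/d}.$$

*Proof.* Arrange the arms in a tree of depth $d$ with branching $k_0=\lceil k^{1/d}\rceil$. A level-$l$ group has $k_0^l$ arms. Let
$$\tau_0=k_0/\epsilon,\qquad\tau_l=k_0\epsilon^{-9}\tau_{l-1},$$
so that $\tau_{l-1}\ge k_0^l/\epsilon$.

For each level-$l$ group we construct an $(l+1)$-slot policy $\mathsf A_l$ with horizon $\tau_l$. Its payoff in a step is the largest entry seen by its slots. We claim that, for arbitrary tables $x^1,\dots,x^{l+1}$ and every arm $i$ of the group, its expected average payoff is at least
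$$\frac1{\tau_l}\sum_t\min_p x_t^p(i)-12l\epsilon.\tag{2}$$
The policy $\mathsf A_0$ selects its only arm.

For $l\ge1$, a *run* of a child group $c$ lasts $\tau_{l-1}$ steps and uses fresh coins. Slots $1,\dots,l$ execute $\mathsf A_{l-1}$ on $c$, with payoffs $y_t$. Slot $l+1$ executes GAIN on the whole level-$l$ group, with entries $(x_t^{l+1}(\cdot)-y_t)_+$. The signal of the run is the average entry collected by GAIN. Its reward is the average payoff, which equals the signal plus the average of $y_t$.

The policy $\mathsf A_l$ treats runs as pulls. It applies Lemma 3 to the policy of Lemma 2, with $k_0/\epsilon^2$ batches.

To check (1), let $\bar x_s$ be the average of $\min_p x_t^p(i)$ over batch $s$, and let $c^\ast$ be the child containing $i$. Lemma 1(b) and the induction hypothesis give
$$\lambda g_s(c)\ge\bar x_s-\big(z_s(c)-g_s(c)\big)-\epsilon,\qquad z_s(c^\ast)-g_s(c^\ast)\ge\bar x_s-12(l-1)\epsilon.$$
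Thus (1) holds with $v_s=\bar x_s-12(l-1)\epsilon-\epsilon$. Lemmas 2 and 3 cost a further $11\epsilon$, which proves (2).

Apply Lemma 3 once more, to $\mathsf A_d$ and the original table, with zero signals. This gives a one-slot policy with expected average regret at most $(12d+4)\epsilon\le13d\epsilon$ over the horizon
$$N=b\tau_d=k_0^{d+1}\epsilon^{-9d-8}.$$
Repeat it independently, and split time into stretches of $\epsilon^{-3}$ repetitions. By Hoeffding's inequality, a stretch has average regret at most $14d\epsilon$, except with probability $e^{-2/\epsilon}$. Every interval consists of whole stretches and at most $2N\epsilon^{-3}\le kT^{11/d}$ other steps. This proves the regret bound.

Only one run is in progress at each level. The entries read by $\mathsf A_d$ are multiples of $\epsilon^5$, so each accumulated sum fits in $O(1)$ words. Each level uses $O(1/\beta)=O(d^2)$ words, for a total of $O(d^3)$. ∎

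## V. Memory Complexity and Regret Performance in General Cases

**Theorem 2.** *For every $\delta\in(0,1/2]$ there is $T_0(\delta)$ such that the following holds for all $T\ge T_0(\delta)$, $K$ and $V$. A policy using $O(\delta^{-13})$ words guarantees, for every reward assignment,*
$$R(T,V)\le T^\delta\sqrt{VKT}$$
*with probability at least $1-1/T$. In particular, the expected regret is $O_\delta(T^\delta\sqrt{VKT})$ for all $T$.*

Letting $\delta$ decrease slowly with $T$ gives the following consequence.

**Corollary 1.** *Any number of words tending to infinity with $T$, however slowly, suffices for regret $T^{o(1)}\sqrt{VKT}$.*

To prove Theorem 2, put
$$R_0=\sqrt{VKT},\qquad B=\lceil T^{\beta/10}\rceil,\qquad\Lambda_n=T/B^n.$$
The policy is a chain of layers. In each round, layer $n\ge0$ receives a recommended arm $a_t^n$ and passes on a recommendation $a_t^{n+1}$. We start from $a_t^0=1$ and include layer $n$ whenever $\Lambda_n\ge T^{15/q}R_0$. There are $O(q^4)$ layers. We will show that the sequence $(a_t^n)_t$ has regret at most $\Lambda_n$.

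### A. Comparing an Arm with a Recommendation

Fix a layer and drop its index. Let
$$\gamma=\frac{R_0}{B\Lambda},\qquad H=\left\lceil\frac{B^2T}{\Lambda}\right\rceil,\qquad w=2HL^2.$$
The layer has a constant number of slots. A slot $h$ holds an arm $i$ and a counter $Q\in\{1,\dots,H-1\}$. The counter is reset to 1 whenever the slot is loaded with an arm. An unused slot holds arm 1. Write $p=(Q+1)/H$.

In each round, all recommendations and slot contents are chosen first. We then draw a uniform $U_t\in[0,1]$ and an independent label, both shared by all layers. For each slot $h$ of this layer, the labels $(h,+)$ and $(h,-)$ have probability $\gamma$ each. Since $\gamma\le1/B$, these probabilities sum to less than one over all layers. The remaining probability goes to a blank label.

- On label $(h,+)$, play $i$ if $U_t<p$, and play $a_t$ otherwise. The counter moves up if $U_t<p\,r_t(i)$.
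- On label $(h,-)$, play $a_t$. The counter moves down if $U_t<r_t(a_t)(Q-1)/H$.
- On the blank label, play the final recommendation of the chain.

An upward move at $Q=H-1$ leaves $Q$ unchanged and earns a *token*. Define
$$X_i(J)=\Big(1-\frac1H\Big)\gamma\sum_{t\in J}\big(r_t(i)-r_t(a_t)\big),\qquad A^h=\sum_{t=1}^Tp_t^h\big(r_t(i_t^h)-r_t(a_t)\big).$$
The next lemma says that an arm that beats the recommendation earns tokens, and that tokens certify a gain in reward.

**Lemma 4.** *The following statements hold w.o.p.*

*(a) For every slot, arm $i$ and starting round, a counter kept on $i$ from that round would earn at least $X_i(J)-w$ tokens in every interval $J$ beginning in that round or later.*

*(b) If slot $h$ earns $N^h$ tokens in total, then $A^h\ge N^h/\gamma-3\Lambda/B^2$.*

*Proof.* See Appendix C. ∎

### B. Collecting Tokens through a Hierarchy

In this subsection, condition on the labels, the $U_t$ and the coins of earlier layers, and assume Lemma 4(a). The tokens of every possible counter are then fixed in advance. The coins of the present layer remain independent.

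Theorem 1 needs bounded entries, whereas $X_i$ may grow in bursts. We therefore end epochs with a timer.

**Lemma 5.** *For a group of at most $\zeta\le T^2$ arms, there is a timer using $O(q^8)$ slots and words that can be started in any round. When it rings, its slots have earned at least $w\zeta/B$ tokens since the start. W.o.p., $X_i(J)\le B^2w\zeta$ for every arm $i$ of the group and every interval $J$ between the start and the ring (or round $T$, if it never rings).*

*Proof.* See Appendix D. ∎

The layer uses one main slot and $q$ timers. Its *score* is the number of tokens of the main slot plus $B^{-2}$ times the number of tokens of the timers.

**Lemma 6.** *With $O(q^9)$ slots and words, the layer can ensure that, w.o.p., its score on every interval $J$ is at least $\max_iX_i(J)-wKT^{14/q}$.*

*Proof.* Use a tree of depth $q$ with branching $k=\lceil K^{1/q}\rceil$, and let $\zeta_l=(kT^{12/d})^l$. We construct a procedure $\mathsf C_l$ for level-$l$ groups. We claim that, from any starting round and w.o.p., its score is at least
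$$X_i(J)-\epsilon w\zeta_{l+1}\tag{3}$$
on every interval $J$ of its run and for every arm $i$ of the group. The procedure $\mathsf C_0$ loads its arm into the main slot. It satisfies (3) because $\epsilon\zeta_1\ge1$.

The procedure $\mathsf C_l$ runs a timer with $\zeta=\zeta_l$ and restarts it after each ring. The rings cut time into epochs. Let $u=B^2w\zeta_l$. At the start of each epoch, the policy of Theorem 1 selects a child, and a fresh copy of $\mathsf C_{l-1}$ runs on that child. The entry of the child for this epoch is $\min\{1,\text{score of the copy}/u\}$. The epochs do not depend on the selections. Hence these entries form a fixed table once we condition on the coins of the timer and of all possible copies.

W.o.p., Lemma 5, Theorem 1 and the induction hypothesis hold for all the runs involved. Suppose $J$ contains $n$ whole epochs that end with a ring. The rest of $J$ contributes at most $2u$ to $X_i(J)$. In each whole epoch $I$ we have $X_i(I)\le u$, so the child containing $i$ has entry at least $X_i(I)/u-\epsilon$. By Theorem 1, the selected children score at least
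$$X_i(J)-15d\epsilon un-(kT^{11/d}+2)u.$$
The timer adds a score of at least $nw\zeta_l/B^3=nu/B^5\ge15d\epsilon un$. Also $(kT^{11/d}+2)u\le\epsilon w\zeta_{l+1}$. This proves (3).

Finally, $\zeta_{q+1}\le KT^{14/q}$. Each of the $q$ levels stores one timer and $O(d^3)=O(q^6)$ further words. ∎

### C. Minimizing Weak and Shifting Regret

*Proof of Theorem 2.* Let $m=O(q^9)$ be the number of timer slots in a layer. To form its recommendation $a'_t$, the layer picks each timer slot with probability $B^{-2}$ and the main slot with the remaining probability. It recommends the arm of the picked slot $h$ with probability $p_t^h$, and recommends $a_t$ otherwise.

Let $R$ and $R'$ be the shifting regrets of $(a_t)$ and $(a'_t)$, and suppose $R\le\Lambda$. By Azuma's inequality, the total reward of $(a'_t)$ is w.o.p. within $L\sqrt T\le\Lambda/B^2$ of the sum of its conditional means. Lemma 4(b) then gives
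$$R-R'\ge\Big(1-\frac m{B^2}\Big)\frac{\text{score}}{\gamma}-\frac{4\Lambda}{B^2}.$$
Apply Lemma 6 to each piece of the best benchmark sequence:
$$\frac{\text{score}}\gamma\ge\Big(1-\frac1H\Big)R-\frac{VwKT^{14/q}}\gamma.$$
The last term is at most $4L^2B^3T^{14/q}R_0\le\Lambda/B^2$. Since $H\ge B^2$, we obtain
$$R'\le(m+6)\Lambda/B^2\le\Lambda/B.$$
By induction, w.o.p. every sequence $(a_t^n)$ has regret at most $\Lambda_n$. The final sequence $(a_t^{\rm fin})$ has regret below $T^{15/q}R_0$.

It remains to account for the labelled rounds. Let $p_0$ be the probability of the blank label. The conditional mean of the reward actually received in round $t$ is
$$p_0r_t(a_t^{\rm fin})+\sum_n\sum_{h\text{ in layer }n}\gamma_n\Big[2r_t(a_t^n)+p_t^h\big(r_t(i_t^h)-r_t(a_t^n)\big)\Big].$$
Lemma 4(b) gives $A^h\ge-\Lambda_n$, and $\gamma_n\Lambda_n=R_0/B$. By Azuma's inequality, w.o.p.,
$$R(T,V)\le T^{15/q}R_0+\sum_n3(m+1)\frac{R_0}B+L\sqrt T\le T^{16/q}R_0\le T^\delta R_0.$$
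There are $O(q^4)$ layers of $O(q^9)$ words each, so the memory is $O(\delta^{-13})$ words. ∎

### D. A Lower Bound on Memory

**Proposition 1.** *A policy with $s$ bits of memory has expected weak regret at least $T(1-2^s/K)$ on some reward assignment, even if it is told the round number.*

*Proof.* In instance $i$, arm $i$ always pays 1 and all other arms pay 0. Given the round and the memory state, the law of $\pi_t$ does not depend on the instance. Hence
$$\sum_i\Pr\nolimits_i(\pi_t=i)\le\sum_{\text{states }\sigma}\ \sum_i\Pr(\pi_t=i\mid\sigma)=2^s.$$
Sum over $t$ and average over $i$. ∎

## VI. Conclusions and Discussions

A constant number of words suffices to approach the minimax exponents of both weak and shifting regret. When $K^{1+c}\le T\le K^C$ for positive constants $c,C$, and $\delta$ is small, the memory needed for weak regret $T^\delta\sqrt{KT}$ is $\Theta(\log K)$ bits.

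The result is asymptotic: the threshold $T_0(\delta)$ is very large, and the exponent 13 has not been optimized. We do not know whether the number of words can be made independent of $\delta$, or whether $O(\log T)$ bits allow regret $\tilde O(\sqrt{KT})$.

## References

[1] W. R. Thompson, "On the likelihood that one unknown probability exceeds another in view of the evidence of two samples," *Biometrika*, 1933.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, 2002.

[3] X. Xu and Q. Zhao, "Memory-constrained no-regret learning in adversarial multi-armed bandits," *IEEE Trans. Signal Process.*, 2021. arXiv:2002.11804.

[4] V. Braverman, S. Garg, C. Wang, D. P. Woodruff, and S. Zhou, "Online learning with limited information in the sliding window model," *SODA*, 2026.

[5] N. Brukhim, N. Cesa-Bianchi, and C. Ciliberto, "Lookahead identification in adversarial bandits: accuracy and memory bounds," arXiv:2603.00803, 2026.

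[6] S. Xing, K. Wu, H. He, Y. Guo, and Y. Shi, "Agentic group evolution for frontier scientific discovery," arXiv:2612.00750, 2026.

[7] V. Srinivas, D. P. Woodruff, Z. Xu, and S. Zhou, "Memory bounds for the experts problem," *STOC*, 2022.

[8] B. Peng and F. Zhang, "Online prediction in sub-linear space," *SODA*, 2023.

[9] B. Peng and A. Rubinstein, "Near optimal memory-regret tradeoff for online learning," *FOCS*, 2023.

[10] D. Liau, E. Price, Z. Song, and G. Yang, "Stochastic multi-armed bandits in constant space," *AISTATS*, 2018.

[11] S. Assadi and C. Wang, "Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits," *STOC*, 2020.

[12] U. Feige, T. Koren, and M. Tennenholtz, "Chasing ghosts: competing with stateful policies," *FOCS*, 2014.

[13] A. Drucker, "High-confidence predictions under adversarial uncertainty," *ACM Trans. Comput. Theory*, 2013.

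[14] P. Flajolet and G. N. Martin, "Probabilistic counting algorithms for data base applications," *J. Comput. Syst. Sci.*, 1985.

[15] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge Univ. Press, 2006.

[16] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, 1975.

## Appendix A. An Existing Learning Routine and the Proof of Lemma 3

Replacing each observation by an independent bit with the same mean preserves expected totals. We therefore assume binary observations in Appendices A and B.

Consider $m$ options and $b$ rounds. Exponential weights with rate $\eta=\sqrt{8\ln m/b}$ has regret at most $\sqrt{b\ln m/2}$ on every sequence of gain vectors in $[0,1]^m$ [15, Theorem 2.2].

We use it with forced exploration. In each round, each option $p$ is explored with probability $\rho\le1/m$, these events being exclusive. An explored option is played, and its reward is added to an integer counter $N_p$. If no option is explored, option $p$ is played with probability proportional to $e^{\eta N_p}$. Apply the cited bound to the counter increments, take expectations, and divide by $\rho$. For rewards fixed in advance or independent across rounds, the expected average regret is at most
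$$m\rho+\rho^{-1}\sqrt{\ln m/b}.\tag{4}$$

*Proof of Lemma 3.* In each batch, run this routine on the $m$ selected arms with $\rho=\epsilon^2$. Then (4) is at most $\epsilon$. Report to slot $p$ the sums of the rewards and of the signals from its exploration rounds, divided by $\rho b=\epsilon^{-5}$ and capped at 1.

The exploration schedule and the potential outcomes determine the reports for all arms, independently of the coins of the slot policy. By Hoeffding's inequality, each report errs by more than $\epsilon$ with probability at most $2e^{-2\epsilon^2\rho^2b}=2e^{-2/\epsilon}$. All reports are thus accurate with probability at least $1-\epsilon$. Inaccurate reports and (4) together cost at most $2\epsilon$. ∎

## Appendix B. Proof of Lemma 1

Let $i$ be the comparison arm, and let $X(I)$ be its total on an interval $I$. Each part uses a tree of nested time windows whose level-0 windows are single steps. The other symbols are local to each part.

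### (a) The routine LOSS

Use dyadic windows of levels $0,\dots,D$, where $D=\lceil2L\rceil$. Whenever no arm is held, make a *draw*. First choose a rank $2^G$, where $G\le D+1$ and $\Pr(G\ge g)=2^{-g}$ for $0\le g\le D+1$. Then choose a uniform arm.

Let $y_j$ be the largest rank drawn so far in the level-$j$ window containing the latest draw. Hold the arm until its total since the draw reaches $y_j$, where $j$ is the level of the smallest window containing both the draw and the current step. The sequence $(\log_2y_j)_j$ is nondecreasing and bounded by $D+1$, so it can be stored in $O(D)$ bits.

Assign each holding period to the smallest window containing it. A window receives at most one period, because a period assigned to a window of positive level crosses its midpoint. The total collected in the period is at most the sum of the ranks drawn in that window. A rank has mean at most $D+2$. Thus, if $Z$ is the number of draws, the expected total is at most $(D+1)(D+2)\mathbb EZ$.

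Call a draw *good* if $y_j>X(I)$ for every window $I$ containing it, where $j$ is the level of $I$. Goodness is decided before the arm is chosen. If a good draw chooses $i$, that arm is never released. Hence the expected number of good draws is at most $k$.

In a window with $X(I)\ge1$, a rank exceeds $X(I)$ with probability at least $1/(2X(I))$. In expectation, at most $2X(I)$ draws in $I$ precede the first such rank. A window with $X(I)=0$ never prevents goodness. Summing over windows gives $\mathbb EZ\le k+2(D+1)X$, which proves (a).

### (b) The routine GAIN

Let each window have $W=\lceil L^{3/\beta}\rceil$ children, and let $D$ be least with $W^D\ge T^2$. Let $\kappa\le3L$ be the number of powers of two in $[1,T^2]$. Then $D=O(L/\log L)$, $(2\kappa)^D\le1/\epsilon$ and $4WD\le\lambda$.

The procedure $\mathsf S_0$ draws a uniform arm, plays it for one step, and returns it. The procedure $\mathsf S_j$ chooses a threshold uniformly among the $\kappa$ powers of two. It runs $\mathsf S_{j-1}$ on successive children until one returns an arm whose total since its draw is at least the threshold. It plays that arm for the rest of the window and returns it. If there is no such child, it returns nothing.

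GAIN picks $j$ uniformly from $\{0,\dots,D-1\}$ and runs $\mathsf S_j$ on every level-$j$ window. It stores a step counter, one arm with its total, and $O(\log L)$ bits per level.

For a level-$j$ window $I$ with $j\ge1$, let $G_I$ be the expected total from running $\mathsf S_{j-1}$ on all its children. If $Y$ is the expected total of GAIN, then $\sum_IG_I=DY$.

Consider a step $t$ with $x_t(i)=1$. For a window $J\ni t$, let $c_J(t)$ be the total of $i$ from $t$ to the end of $J$. Call $t$ *blocked* if $c_J(t)\le4G_I$ for some window $J\ni t$ with parent $I$. Within $J$, the values $c_J(t)$ are distinct positive integers. So at most $\sum_I4WG_I=4WDY$ steps are blocked.

Suppose $t$ is not blocked, and let $J\ni t$ have parent $I$. With probability $1/\kappa$, the threshold at $I$ is the largest power of two not exceeding $c_J(t)$. This threshold exceeds $2G_I$. By Markov's inequality, with probability at least $1/2$ no earlier child meets it.

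By induction on the level, with probability at least $k^{-1}(2\kappa)^{-D}$, the procedure $\mathsf S_D$ draws $i$ at step $t$ and keeps it to the end. These events are disjoint for different $t$. Thus $X-4WDY\le k(2\kappa)^D$, which proves (b).

### (c) The routine FINE

Put
$$D=\lceil\alpha^{-7}\rceil,\qquad\xi=\frac1{\lambda^4D},\qquad\Theta=\{(1-\alpha)^j:j\ge0\}\cap[\xi/2,1],$$
and let $F=\lceil(2(|\Theta|+1)/\xi)^5\rceil$. Then $|\Theta|=L^{1/10+o(1)}$ and $F=L^{O(1/\beta)}$. Let $W$ be the least positive integer with $N:=(FW)^D\ge k/\sqrt\epsilon$. Since $(2F)^D=T^{o(1)}$, we have $N\le k/\epsilon$.

It suffices to collect $(1-5\alpha)X-4N/\lambda^4$ in expectation over $N$ steps, since repeating the policy then gives (c). We may assume $X\ge N/\lambda^4$.

**The policy.** A level-$j$ window consists of $F$ epochs of $W$ children each. We define a player $\mathsf P_j$ and a sampler $\mathsf S_j$, which returns an arm at the end of its window. The player $\mathsf P_0$ plays any arm, and $\mathsf S_0$ returns a uniform arm. Unspecified plays and outputs are arbitrary.

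For $\theta\in\Theta$, the epoch routine $\mathsf E_j(\theta)$ starts with no arm held and treats each child as follows.

- If no arm is held, it runs $\mathsf P_{j-1}$ with probability $1-\xi$. Otherwise it runs $\mathsf S_{j-1}$ and holds the returned arm from the end of this child.
- If an arm is held, it plays that arm throughout the child. It then releases the arm if the average entry since the hold began is below $\theta$.

The additional routine $\mathsf E_j(\infty)$ runs $\mathsf P_{j-1}$ on every child.

The player $\mathsf P_j$ chooses among these $|\Theta|+1$ routines across its $F$ epochs. It uses Appendix A with $\rho=\xi/(2|\Theta|+2)$, so its average regret is at most $\xi$ by (4).

The sampler $\mathsf S_j$ does one of two things, with probability $1/2$ each. It runs $\mathsf S_{j-1}$ on a uniform child, or it runs $\mathsf E_j(\theta)$ on a uniform epoch with a uniform $\theta\in\Theta$. It keeps and returns the arm held at the end of that child or epoch.

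FINE is $\mathsf P_D$. No lower-level procedure runs while an arm is held, so only one arm and its statistics are stored. The sampled positions take $O(\log N+D)$ bits in total. The remaining data take $O(D|\Theta|\log F)=o(L)$ bits.

**The value of the player.** For a window $I$, let $\mu_I=X(I)/|I|$, and let $\phi_I$ be the expected average collected by its player. Averages below are over the children $J$ of $I$.

If $\mu_I\ge\xi$, choose $\theta_I\in\Theta\cap[(1-2\alpha)\mu_I,(1-\alpha)\mu_I]$. Let $b_J$ be the probability that $\mathsf E_j(\theta_I)$, run on the epoch of $J$, enters $J$ holding an arm. Put
$$\sigma_I=\operatorname{avg}|\mu_J/\mu_I-1|.$$
A hold has average at least $\theta_I$ before its last child. Each child starts a hold with probability at most $\xi$. Therefore
$$\phi_I\ge\operatorname{avg}\,[b_J\theta_I+(1-b_J)\phi_J]-3\xi.$$
For every window of positive level, the routine $\mathsf E_j(\infty)$ also gives $\phi_I\ge\operatorname{avg}\phi_J-\xi$.

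Call $I$ *active* if $\mu_I\ge\xi$ and $\sigma_I\le\alpha\operatorname{avg}b_J$. In that case $\operatorname{avg}(b_J\mu_J)\le(1+\alpha)\mu_I\operatorname{avg}b_J$, and hence
$$\theta_I\operatorname{avg}b_J\ge(1-3\alpha)\operatorname{avg}(b_J\mu_J).$$
Let $b'_J=b_J$ if the parent of $J$ is active, and $b'_J=0$ otherwise. The deficits $\Delta_I=(1-3\alpha)\mu_I-\phi_I$ then satisfy
$$\Delta_I\le\operatorname{avg}\,[(1-b'_J)\Delta_J]+3\xi.$$
Unrolling this recursion shows that FINE collects in expectation at least
$$(1-3\alpha)X-\frac{3N}{\lambda^4}-\sum_t x_t(i)\prod_{J\ni t}(1-b'_J),\tag{5}$$
where the product is over the $D$ non-root windows containing $t$.

**Three kinds of windows.** Suppose $\mu_I\ge\xi$. A child $J$ is *safe* if arm $i$, held from the end of $J$, would never be released in that epoch under $\theta_I$. An unsafe child is immediately followed by a run of children on which $|\mu_{J'}/\mu_I-1|$ averages more than $\alpha$. Choosing such runs greedily from the left gives disjoint runs that cover all their starting points. Hence at most a fraction $\sigma_I/\alpha$ of the children are unsafe.

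Call a child $J$ of $I$:

- *open* if $\mu_I\ge\xi$, $J$ is safe, and $b_J\le1/2$;
- *covered* if $b'_J>1/2$;
- *exceptional* otherwise.

If $\mu_I\ge\xi$ and $I$ is inactive, at most a fraction $2\sigma_I/\alpha$ of its children have $b_J>1/2$. So whenever $\mu_I\ge\xi$, the exceptional fraction is at most $3\sigma_I/\alpha$.

**Exceptional windows are rare.** Draw $t$ with probability $x_t(i)/X$. At each level, its window has $\mu_I<\xi$ with probability at most $\xi N/X\le1/D$.

Given a window $I\ni t$ with $\mu_I\ge\xi$, the law of the child containing $t$ is at $\ell_1$ distance $\sigma_I$ from uniform. That child is therefore exceptional with probability at most $4\sigma_I/\alpha$.

The law of $t$ has relative entropy $\ln(N/X)\le4\ln\lambda$ with respect to the uniform law. By the chain rule and Pinsker's inequality, the sum of $\sigma_I^2$ over these windows has expectation at most $8\ln\lambda$. By Cauchy–Schwarz, the expected number of exceptional windows containing $t$ is at most
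$$1+4\alpha^{-1}\sqrt{8D\ln\lambda}\le\alpha^2D.$$
By Markov's inequality, the steps lying in more than $\alpha D$ exceptional windows contribute at most $\alpha X$ to the sum in (5). The steps lying in more than $\alpha D$ covered windows contribute at most $2^{-\alpha D}X\le\alpha X$.

**The remaining steps are few.** Let $\mathcal U$ be the set of remaining steps. Each of them lies in at most $2\alpha D$ non-root windows that are not open. Let $\psi_I$ be the probability that the sampler on $I$ returns $i$, and let $\kappa=4F|\Theta|/\xi$.

The first branch of the sampler contributes $\psi_J/(2FW)\ge\psi_J/(\kappa W)$ to $\psi_I$ for each child $J$. The second contributes at least $\psi_J/\kappa$ for each open child. Indeed, it suffices to choose the epoch of $J$ and the threshold $\theta_I$, enter $J$ with no arm held, run the sampler there, and obtain $i$. Safety then keeps $i$ to the end of the epoch, which also makes these events disjoint.

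Since $\psi=1/k$ at single steps,
$$1\ge\psi_{\rm root}\ge|\mathcal U|\,k^{-1}\kappa^{-D}W^{-2\alpha D}.$$
Thus $|\mathcal U|\le k\kappa^DN^{2\alpha}=kT^{o(1)}\le N/\lambda^4$. The sum in (5) is at most $2\alpha X+N/\lambda^4$, which proves (c). ∎

## Appendix C. Proof of Lemma 4

Given the past and the current recommendation, a counter moves up with probability $\gamma r_t(i)(Q+1)/H$. It moves down with probability $\gamma r_t(a_t)(Q-1)/H$.

**(a)** Let $\Phi=(1-1/H)^{\text{tokens}}/Q$. An upward move multiplies $\Phi$ by $Q/(Q+1)$, including a move that earns a token. A downward move multiplies it by $Q/(Q-1)$. Hence the next value $\Phi'$ satisfies
$$\mathbb E[\Phi'\mid\text{past},a_t]\le\Phi\exp\!\Big(-\frac\gamma H\big(r_t(i)-r_t(a_t)\big)\Big).$$
Suppose the counter earns $n$ tokens on $J$. The ratio of the final to the initial value of $\Phi$ on $J$ is at least $e^{-n/(H-1)}/H$. Apply Markov's inequality to the resulting supermartingale. Except with probability $e^{-L^2}$,
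$$\frac\gamma H\sum_{t\in J}\big(r_t(i)-r_t(a_t)\big)\le L^2+\ln H+\frac n{H-1}.$$
This gives $n\ge X_i(J)-2HL^2$. A union bound over slots, arms, starting rounds and intervals proves (a).

**(b)** Counters start at their minimum value. So $N^h$ is at most the number of upward moves of slot $h$ minus its number of downward moves. The conditional means of these signed moves sum to at most $\gamma A^h+2\gamma T/H$. Their conditional variances sum to at most $2\gamma T$.

A martingale with increments bounded by 2 and total conditional variance at most $\sigma^2$ exceeds $x$ with probability at most $\exp(-x^2/(2\sigma^2+4x))$ [16]. Since $\gamma T\ge1$, it follows that w.o.p.
$$A^h\ge N^h/\gamma-2T/H-L^2\sqrt{T/\gamma}.$$
Finally, $T/H\le\Lambda/B^2$ and $T/\gamma\le B\Lambda R_0\le B\Lambda^2T^{-15/q}$. This proves (b). ∎

## Appendix D. Proof of Lemma 5

For each power of $B$ not exceeding $T$, cut the time from the start into windows of that length. There are $O(1/\beta)$ such grids. On each grid we run a separate chain of slots $0,\dots,D$, where $B^D\le\zeta<B^{D+1}$. This uses $O(\beta^{-2})=O(q^8)$ slots and words.

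**The chain.** Counters are reset at the start of every window. An arm in a slot makes a *hit* if it earns at least $w$ tokens in the window. In every window, slot 0 draws a fresh uniform arm of the group.

At the end of a window, every arm that has made $B^j$ hits since entering slot $j<D$ moves to slot $j+1$. Moves are simultaneous, and an arriving arm displaces any arm that remains in the slot. Different draws are treated as different arms. An arm can be displaced only by one drawn later, so its course does not depend on earlier draws.

The timer rings when some chain has made at least $\zeta/B$ hits in total. This gives the token bound.

**Few heavy windows precede the ring.** Fix an arm $i$ and a grid. Call a window $I$ *heavy* if $X_i(I)\ge2w$. By Lemma 4(a), arm $i$ makes a hit in a heavy window, whichever slot holds it.

Let $n=\lceil L^2\zeta\rceil$, and suppose the grid has at least $n$ heavy windows. Run this chain through the $n$th one, ignoring all rings. For each of the first $\lfloor n/2\rfloor$ heavy windows $t$, put $t_0=t$, and let $t_j$ be the $B^j$-th heavy window after $t_{j-1}$. Then $t_j$ is at most $2B^j\le2\zeta$ heavy windows after $t$.

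Call $t$ *blocked* if, for some $1\le j\le D$, an arm drawn after $t$ enters slot $j$ by the end of $t_j$. This event depends only on the draws after $t$. If $t$ is not blocked and draws $i$, then this arm reaches slot $D$ and makes $B^D>\zeta/B$ hits there.

An entry into slot $j$ blocks at most $2B^j$ windows. It also accounts for $B^{j-1}$ hits that belong to no other entry. So if the chain makes fewer than $\zeta/B$ hits, fewer than $2\zeta$ windows are blocked. At least $n/4$ windows are then unblocked, and none of them draws $i$.

Reveal the draws backward in time. Whether a window is blocked is known before its own draw, which equals $i$ with probability at least $1/\zeta$. The event just described therefore has probability at most $e^{-L^2/4}$. Consequently, w.o.p., for every arm and grid, at most $n$ heavy windows are completed by the time of the ring.

**Bounding $X_i(J)$.** Partition $J$ into maximal grid windows, using at most $2B$ from each grid. Repeatedly split any heavy window into its $B$ children. Single rounds are never heavy, so this process ends with no heavy piece. It makes at most $n$ splits per grid, and hence leaves $O(Bn/\beta)$ pieces. Each piece has $X_i<2w$, so
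$$X_i(J)\le O(wBn/\beta)\le B^2w\zeta.\qquad\blacksquare$$
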